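# Similarity-Audited Aggregation: Near-Optimal Wall-Clock Time for High-Accuracy Non-Convex Federated Learning with Unknown Client Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A semi-asynchronous federated server must decide how to weight the updates it holds and when to stop waiting. The optimal wall-clock time is known for identical clients and for arbitrary clients, and the two can be arbitrarily far apart. Label skew lies in between: the local gradients obey linear relations that the server does not know. We study an $L$-smooth non-convex global loss with initial gap $\Delta$, bounded gradient noise and bounded local gradients. Consider any subspace $\mathcal U$ describing the relations and any fixed response times. For small $\varepsilon$, high dimension and a large enough gradient bound, we prove that the minimax time to reach an $\varepsilon$-stationary point is $\Theta(t_{\mathcal U}L\Delta/\varepsilon^2)$, where $t_{\mathcal U}$ solves an optimal design problem. This time is attained by a strategy that is not told $\mathcal U$ and learns its weights from noisy inner products between updates. For relations of rank $r$, learning adds the time of $\tilde O(r)$ fully synchronous rounds, and this term cannot be improved in general beyond logarithmic factors. For response times that vary within fixed bounds, a second strategy is optimal up to one logarithmic factor as $\varepsilon\to0$.**

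***Index Terms*—Semi-Asynchronous Federated Learning, Client Similarity, Wall-Clock Time, Minimax Lower Bounds.**

## I. Introduction

Federated learning (FL) on edge devices is slowed by stragglers. Semi-Asynchronous FL (Semi-Async FL) shortens each round by aggregating only some of the clients [2], at the risk of neglecting the data of the others. Zhou et al. [1] proposed to let similarity measurements decide both the aggregation weights and the aggregation timing, with the aim of minimizing wall-clock time. Their strategy performs well in experiments with Dirichlet label skew. However, its threshold is found by search, its convergence bound has a residual error, and its time is not compared with the best possible.

The best possible time is known in two extreme cases [3]. With identical data, the server can ignore stragglers. With arbitrary data, every round costs as much as the slowest client. Recent work shows that the usual similarity assumptions do not close this gap for strongly convex losses, and asks which assumptions do [6].

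In this paper we answer the following question for non-convex losses: how fast can a server train when the clients are related in a way that it has to discover? We describe the relations by a subspace $\mathcal U$ and design Audited Similarity Aggregation (ASA). ASA imitates the global gradient with a signed combination of fast clients, and calls on the stragglers only for occasional audits. All results assume a smooth global loss, bounded noise and bounded local gradients. The lower bounds also need high dimension and a large enough gradient bound. Our contributions are as follows.

- For fixed response times and small $\varepsilon$, we determine the minimax wall-clock time for every $\mathcal U$, up to absolute constants. It is the same whether or not the server knows $\mathcal U$ (Corollary 1).
- ASA competes with the best fixed weights for the instance at hand, including slightly biased ones. The price is $\tilde O(r)$ synchronous rounds and $\tilde O(Mr)$ extra short rounds for $M$ clients (Theorem 1). The first price is necessary up to logarithms (Theorem 4).
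- For Dirichlet label skew over $Y$ classes, drawn independently of the speeds, the leading term is with high probability that of IID data after slowing down only the $O(Y\log Y)$ fastest clients (Corollary 2).
- For response times that vary within fixed bounds and small $\varepsilon$, we give a buffer-closing rule that is optimal on every schedule up to one logarithmic factor (Theorems 2 and 3).

## II. Related Work

**Time complexity.** Tyurin and Richtárik [3] found the optimal times for identical and for arbitrary clients, attained by Rennala SGD and Malenia SGD. Ringleader ASGD [4] attains the second under a somewhat stronger smoothness condition, and [5] treats time-varying speeds. Tyurin [6] recovers the homogeneous dependence on the response times for convex losses under strong interpolation and a local Polyak–Łojasiewicz condition. We need neither common minimizers nor nearby gradients. Our hard function adapts those of [16], [17], and the use of one group of links per time window follows [5].

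**Similarity in aggregation.** Gradient coding [8] recovers the full gradient from fast workers through redundancy that is designed and known. Friend substitution [10] replaces a missing client by a similar one. The closest algorithmic idea is FedSteer [9], which expresses a client's gradient in terms of a core set of clients and reuses the coordinates later. Bias–variance weights for collaboration appear in [11]. To our knowledge, no earlier work obtains the optimal wall-clock time under unknown relations.

**Tools.** The quantity $t_{\mathcal U}$ comes from optimal linear design [12]. Requesting a label when a feature is novel, and counting the requests with a determinant, is standard in self-aware learning [13] and online row sampling [14]. The ridge-regression accounting follows [15]. The new difficulty is that the features are themselves noisy gradients, and their novelty must be tested without slowing the short rounds by more than a constant factor.

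## III. Preliminary Case Studies and Motivation

### A. Signed Weights

Let four equally weighted clients hold the losses $h_1$, $(3h_1+h_2)/4$, $(h_1+3h_2)/4$ and $h_2$, and suppose that only the first two are fast. The global loss is $(h_1+h_2)/2=2F_2-F_1$. Thus the fast clients reproduce it exactly, however different $h_1$ and $h_2$ are. One weight is negative, so down-weighting alone cannot achieve this.

### B. When a Learned Relation Expires

Suppose that $\nabla h_1=\nabla h_2$ at every model visited so far. Then the weights $(1,0)$ fit all observations, but they fail once the two gradients separate. The server can detect that moment without the stragglers, because $\nabla F_2-\nabla F_1$ becomes nonzero. This suggests waiting for the stragglers when the similarity pattern among the fast clients is new.

## IV. System Model

### A. Model Training

There are $M$ clients with differentiable losses $F_m:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_mp_mF_m$ for a known probability vector $p$.

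**Assumption 1.** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

**Assumption 2.** A job of client $m$ at $w$ returns an unbiased estimate of $\nabla F_m(w)$, with fresh noise of variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.** $\|\nabla F_m(w)\|\le G$ for all $m$ and $w$.

### B. Computation and Communication

A job includes computing and uploading, and is never interrupted. With *fixed times*, a job of client $m$ takes a known time $\tau_m$, where $0<\tau_1\le\dots\le\tau_M$. In time $t$ the client completes $b_m(t)=\lfloor t/\tau_m\rfloor$ jobs. Section V-E treats varying times.

An algorithm may send an idle client any model computed from past answers and its own randomness. It *succeeds by time $T$* if, with probability at least $3/4$, it stops by $T$ and returns $w$ with $\|\nabla F(w)\|\le\varepsilon$.

### C. Problem Formulation

Let $D(w)=[\nabla F_1(w),\dots,\nabla F_M(w)]$. The *similarity subspace* of an instance is the span in $\mathbb R^M$ of the ranges of all Gram matrices $D(w)^\top D(w)$. Its dimension is the *rank* of the instance. An instance has *structure* $\mathcal U$ if its similarity subspace lies in $\mathcal U$. We assume that the projection $p_{\mathcal U}$ of $p$ on $\mathcal U$ is nonzero, since otherwise $F$ is constant.

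Identical clients have structure $\mathrm{span}(\mathbf 1)$, and arbitrary clients have structure $\mathbb R^M$. Under label skew, $F_m=\sum_{l=1}^Y\pi_{ml}h_l$ for class losses $h_l$. The structure is then the column space of $(\pi_{ml})$, of dimension at most $Y$.

Weights $c\in\mathbb R^M$ are *exact* for $\mathcal U$ if $c-p\perp\mathcal U$, in which case $D(w)c=\nabla F(w)$ everywhere. For job counts $b$, define

$$\mathrm{var}(c,b)=\sigma^2\sum_m\frac{c_m^2}{b_m},\qquad v(b)=\min_{c\text{ exact}}\mathrm{var}(c,b),$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Let $t(c)$ be the least $t$ with $\mathrm{var}(c,b(t))\le\varepsilon^2$. Put $\delta=\varepsilon/1000$ and $A=10^6$, so that $\mathrm{var}(c,b(At(c)))\le\delta^2$. We use three round lengths:

$$t_{\rm sync}=t(p),\qquad t_{\mathcal U}=\min_{c\text{ exact}}t(c),\qquad t_*=\min\Big\{t(c):\sup_w\|D(w)c-\nabla F(w)\|\le\delta\Big\}.$$

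On an instance with structure $\mathcal U$ we have $t_*\le t_{\mathcal U}\le t_{\rm sync}$.

**Lemma 1.** For all counts $b$,

$$\frac{\sigma^2}{v(b)}=\min\Big\{\sum_mb_ma_m^2:\ a\in\mathcal U,\ \langle p,a\rangle=1\Big\}.\tag{1}$$

There is a finite $B=B(\mathcal U,p)$, independent of $b$, such that optimizers can be chosen with $\|a\|\le B$ and $\|c-p\|\le B$.

Every exact $c$ has $\|c\|\ge\|p_{\mathcal U}\|$. Hence

$$v(b)\le\varepsilon^2\ \Longrightarrow\ \max_mb_m\ge\max\{1,\ \sigma^2\|p_{\mathcal U}\|^2/\varepsilon^2\}.\tag{2}$$

Below, $C$ denotes a large absolute constant. We have not optimized constants. All proofs are in the Appendix.

## V. Semi-Async FL with the ASA Strategy

### A. Regression-Based Weight Allocation

Fix a deadline $t$ and write $b_m=b_m(t)$. A *sweep* at $w$ takes time $t$ and uses only the clients with $b_m\ge1$. It returns a matrix $X$ whose $m$-th column is $\sqrt{b_m}/\sigma$ times the mean of client $m$'s answers. Put $H=H(w)=\mathbb EX$. The columns of $X-H$ are independent, centered, and have second moment at most one.

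An *audit* at $w$ returns two independent estimates:

- $y$, the $p$-weighted mean gradient collected from all clients in time $At_{\rm sync}$. It satisfies $\mathbb E\|y-\nabla F(w)\|^2\le\delta^2$.
- $\hat H$, the mean of $15M$ sweeps. It satisfies $\mathbb E\|\hat H-H\|_F^2\le1/15$.

After $j$ audits the server holds $V=I+\sum_{i\le j}\hat H_i^\top\hat H_i$ and the minimizer $\theta$ of

$$Q_j(\vartheta)=\|\vartheta\|^2+\sum_{i\le j}\big(\|\hat H_i\vartheta-y_i\|^2+\|\vartheta\|^2\big).\tag{3}$$

The penalty is repeated at every audit because $\|\theta\|^2$ bounds the variance of the aggregate $X\theta$.

### B. Novelty-Based Aggregation Timing

The *novelty* of $w$ is $\nu=\mathrm{tr}(HV^{-1}H^\top)$. It compares the current similarity matrix $H^\top H$ with the audited ones. For independent means $X',X''$ of $h$ sweeps each, the statistic

$$s_h=\mathrm{tr}(X'V^{-1}X''^\top)$$

is an unbiased estimate of $\nu$.

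The cheap statistic $s_1$ has noise of order $\sqrt M$, so it only decides whether to look more closely. Let $\ell=\lceil\ln(eM)\rceil$. A *probe* computes $2\ell+1$ independent copies of $s_h$ with $h=\lceil40\sqrt M\rceil$. It is *positive* if most of them exceed $2$.

### C. The ASA Strategy

**Algorithm 1 (ASA).** The input is a number of rounds $N$.

*Run($t$).* Set $q=t/(t_{\rm sync}+M\ell t)$, $V=I$, $\theta=0$ and $w_0=0$. For $k=0,\dots,N-1$:

1. Compute $s_1$ at $w_k$ and draw $\omega$ uniformly from $[0,1]$.
2. If $\omega\le q$, audit. Otherwise, if $\omega\le q(\sqrt M+|s_1|)$, probe, and audit if the probe is positive.
3. If there was an audit, set $g_k=y$ and update $V$ and $\theta$. Otherwise take a fresh sweep $X$ and set $g_k=X\theta$.
4. Set $w_{k+1}=w_k-g_k/L$.

The run returns a uniformly random one of $w_0,\dots,w_{N-1}$.

*Outer loop.* For $i=0,1,\dots$, let $t_i=2^it_{\rm sync}/N$. Execute Run($t_i$), abandoning it before any operation that would take its duration beyond $100ANt_i$. If it returns $\hat w$, collect the $p$-weighted mean gradient at $\hat w$ for time $320Nt_i$. If this estimate has norm at most $3\varepsilon/4$, stop and return $\hat w$.

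### D. Convergence Analysis

For an instance of rank at most $r$, where $r\ge1$, put

$$\Gamma=r\ln\Big(e+\frac{4ANMG^2t_{\rm sync}}{\sigma^2\tau_1}\Big).$$

**Theorem 1.** Suppose that Assumptions 1–3 hold, the times are fixed, and $N\ge\max\{1000L\Delta/\varepsilon^2,\ 2M\ell\Gamma\}$. Then ASA succeeds by time

$$C\,(Nt_*+\Gamma\,t_{\rm sync}).$$

The smallest admissible $N$ is $O(L\Delta/\varepsilon^2)+\tilde O(Mr)$. ASA uses neither $\mathcal U$ nor $t_*$, and it needs $r$ and $G$ only to the extent that $N$ must be large enough. The choice $r=M$ is always valid, so the theorem also applies to data with no low-rank structure.

### E. Time-Varying Response Times

A *schedule* divides each client's time, from time $0$, into consecutive jobs with lengths in $[\tau_{\min},\tau_{\max}]$. It is arbitrary but independent of the noise. The server chooses the model when a job starts.

Let $b(T,T')$ count the jobs contained in $[T,T']$. A server that knows $\mathcal U$ can end a round begun at $T$ at the time

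$$\Theta(T)=\min\{T':v(b(T,T'))\le\varepsilon^2\}.$$

The map $\Theta$ is non-decreasing. Put $T_0=0$ and $T_{k+1}=\Theta(T_k)$.

The set of fast clients now changes, so one weight vector is not enough. The server learns the similarities of all $M$ clients instead.

**Algorithm 2.** Set $N=\lceil L\Delta/\delta^2\rceil$, $\lambda=\delta/\ln(1/\varepsilon)$, $J=2M\ln(e+2NMG^2/\lambda^2)$ and $q=GJ/(\delta N)$. Start with $V=\lambda^2I$ and $w_0=0$. For $k=0,\dots,N-1$:

1. Give $w_k$ to every job that starts, and let $b$ count the completed jobs at $w_k$. Close the buffer as soon as some $c$ satisfies
$$\mathrm{var}(c,b)\le\delta^2\quad\text{and}\quad(c-p)^\top V(c-p)\le2\delta^2.\tag{4}$$
Let $g_k$ be the $c$-weighted sum of the clients' mean answers.
2. With probability $q$, audit: compute an estimate $\hat D$ of $D(w_k)$ with Frobenius error at most $\lambda/(4\sqrt J)$, except with probability $1/(20N)$. If $\|\hat DV^{-1/2}\|_F\ge1$, add $\hat D^\top\hat D$ to $V$.
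3. Set $w_{k+1}=w_k-(\delta/L)\,g_k/\|g_k\|$, with no move if $g_k=0$.

Return a uniformly random one of $w_0,\dots,w_{N-1}$.

**Theorem 2.** Fix $\mathcal U,p,L,\Delta,\sigma,G,\tau_{\min},\tau_{\max}$. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$, every schedule, and every instance with structure $\mathcal U$ satisfying Assumptions 1–3, Algorithm 2 succeeds by time $T_{\lceil CL\Delta/\varepsilon^2\rceil}$.

The constant $C$ is absolute, and the algorithm is told neither $\mathcal U$ nor the schedule.

## VI. Performance Limits

### A. Optimality for Every Structure

**Theorem 3.** Let $N_0=L\Delta/\varepsilon^2\ge C$ and $G\ge CB\sqrt{L\Delta}$. Take any randomized algorithm, which may know $\mathcal U$ and all response times. In each case below, there is an instance with structure $\mathcal U$ in sufficiently high dimension that satisfies Assumptions 1–3 and has the stated property.

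(i) With fixed times, the algorithm does not succeed by time $N_0t_{\mathcal U}/C$.

(ii) On a given schedule, it does not succeed by any time before $T_W$, where $W=\lfloor N_0/(C\ln N_0)\rfloor$.

**Corollary 1.** Assume fixed times and the conditions of Theorem 3. Let $r=\dim\mathcal U$ and $N=\lceil1000N_0\rceil$, and suppose that $N\ge\Gamma\max\{2M\ell,\ t_{\rm sync}/t_{\mathcal U}\}$. Then the minimax time over instances with structure $\mathcal U$, in all dimensions, is

$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\,t_{\mathcal U}\Big),$$

whether or not the server knows $\mathcal U$. The conditions on $N_0$ and $N$ hold for all small $\varepsilon$.

This follows from Theorems 1 and 3(i). For the last sentence, (2) and $t_{\rm sync}\le\tau_M\lceil\sigma^2/\varepsilon^2\rceil$ show that $t_{\rm sync}/t_{\mathcal U}$ stays bounded, while $\Gamma=O(\ln(1/\varepsilon))$. The cases $\mathcal U=\mathrm{span}(\mathbf 1)$ and $\mathcal U=\mathbb R^M$ give the two times of [3].

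### B. The Price of Unknown Relations

**Theorem 4.** Let $p$ be uniform, let the times be fixed, and put $\Lambda=\ln(eMr\,t_{\rm sync}/\tau_1)$. Suppose that $C\Lambda\le r\le M/2$, $N_0\ge C$ and $G\ge CM(\sigma+\sqrt{L\Delta})$. For every randomized algorithm there is an instance satisfying Assumptions 1–3, with rank at most $r$ and $t_*\le\tau_r$, on which it does not succeed by time

$$\frac{t_{\rm sync}}{C}\min\Big\{\frac r\Lambda,\ N_0\Big\}.$$

On these instances a server that knew the right weights would need only time $O(N_0\tau_r)$. So the term $\Gamma t_{\rm sync}$ in Theorem 1 cannot be improved in general beyond logarithmic factors.

### C. Dirichlet Label Skew

Let $p$ be uniform and $F_m=\sum_{l=1}^Y\pi_{ml}h_l$ with $Y\ge2$. Draw the vectors $\pi_m$ independently from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, as in [7], and independently of the fixed response times. Let $\mathcal U$ be the column space of $(\pi_{ml})$.

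**Corollary 2.** Let $n_0=\lceil32Y\ln(20Y)\rceil\le M$ and

$$t_{\rm iid}=\min\Big\{t:\sum_m\Big\lfloor\frac t{\max\{\tau_m,\tau_{n_0}\}}\Big\rfloor\ge\frac{\sigma^2}{\varepsilon^2}\Big\}.$$

For every $\alpha>0$, we have $t_{\mathcal U}\le4t_{\rm iid}$ with probability at least $0.9$.

Here $t_{\rm iid}$ is the optimal round length for identical data when the $n_0$ fastest clients all take time $\tau_{n_0}$. The bound does not deteriorate as the skew grows.

## VII. Conclusion

For smooth non-convex FL at high accuracy with fixed response times, the linear relations among clients determine the optimal wall-clock time. A server can attain that time up to a constant factor by measuring similarity, without knowing the relations. Two gaps remain. We have not shown that the $\tilde O(Mr)$ extra short rounds in Theorem 1 are necessary, and the bounds for varying times differ by a logarithm. The constants are large, and we make no empirical claims.

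## Appendix

### A. Proof of Lemma 1

Let $a$ attain the minimum in (1), and call the value $\mathcal I$. Every exact $c$ has $\langle c,a\rangle=1$.

If $\mathcal I=0$, then $a$ vanishes wherever $b_m>0$. So no exact $c$ has finite variance, and $v(b)=\infty$.

If $\mathcal I>0$, Cauchy–Schwarz gives $\mathrm{var}(c,b)\ge\sigma^2/\mathcal I$. Optimality of $a$ gives $\sum_mb_ma_mu_m=\mathcal I\langle p,u\rangle$ for all $u\in\mathcal U$. Hence $c_m=b_ma_m/\mathcal I$ is exact and attains equality.

The uniform bound is classical (compare [18]), and we include a proof. Let $x$ lie in an affine subspace $\mathcal A$ and in a closed orthant $O$. The polyhedron $\mathcal A\cap O$ is pointed. So $x=\bar x+x'$, where $\bar x$ is a convex combination of its vertices and $x'\in O$. Thus $\bar x\in\mathcal A$ and $|\bar x_m|\le|x_m|$ for all $m$. There are finitely many vertices over all orthants, so $\|\bar x\|$ is bounded in terms of $\mathcal A$ alone. Apply this to the optimizers $a$ and $c$. ∎

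### B. Proof of Theorem 1

Call $t$ *good* if $\max\{At_*,\,2\Gamma t_{\rm sync}/N\}\le t\le2At_{\rm sync}$. Fix a good $t$ and consider Run($t$) without its time limit. Then $q\le1/(M\ell)$ and $qN\ge\Gamma\ge1$.

Let $c$ attain $t_*$ and put $\theta^*_m=\sigma c_m/\sqrt{b_m}$ for the clients in a sweep. Then

$$\|\theta^*\|\le\delta,\qquad\|H(w)\theta^*-\nabla F(w)\|\le\delta\quad\text{for all }w.$$

The rows of all $H(w)$ lie in one subspace of dimension at most $r$, and $\|H(w)\|_F^2\le MtG^2/(\tau_1\sigma^2)$. Hence, for any list of at most $N$ models,

$$\ln\det\Big(I+2\sum_iH_i^\top H_i\Big)\le\Gamma.\tag{5}$$

Within a round we condition on the earlier history, which determines $w_k,H,V,\theta$ and $\nu$.

**Step 1: the statistics.** Write $X'=H+Z'$, $X''=H+Z''$ and $\Omega=V^{-1}\preceq I$. Then

$$s_h-\nu=\langle H\Omega,Z'\rangle+\langle H\Omega,Z''\rangle+\sum_{m,l}\Omega_{ml}\langle Z'_m,Z''_l\rangle.$$

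The three terms are uncorrelated, and so are the summands of the last one. Since $\|H\Omega\|_F^2\le\nu$ and $\|\Omega\|_F^2\le M$,

$$\mathrm{Var}(s_h)\le2\nu/h+M/h^2.\tag{6}$$

For the probe's $h$, this is at most $\nu/20+1/1600$. By Chebyshev's inequality, one copy exceeds $2$ with probability at most $1/16$ if $\nu\le1$. It fails to exceed $2$ with probability at most $1/(4\nu)$ if $\nu\ge4$.

If each copy errs with probability $\eta\le1/16$, the majority errs with probability at most $2^{2\ell+1}\eta^{\ell+1}\le2\eta/M$. So a probe is positive with probability at most $1/(8M)$ if $\nu\le1$. It is negative with probability at most $1/(2\nu)$ if $\nu\ge4$.

**Step 2: the audit probability.** Let $P$ be the probability of an audit in the round. We claim that

$$P\le2q\ \text{ if }\nu\le1,\qquad\Pr(\text{probe})\le6q\sqrt M+\tfrac87P,\qquad(1-P)(\nu+5)\le32P/q.\tag{7}$$

By (6), $\mathbb E|s_1|\le2\sqrt M$ if $\nu\le1$, and $\mathbb E|s_1|\le5\sqrt M$ if $\nu\le4$. With Step 1, this gives the first claim and the second claim for $\nu\le4$. The third claim for $\nu\le4$ follows from $P\ge q$.

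Now let $\nu>4$, and let $E$ be the event $\omega\le q(\sqrt M+|s_1|)$. Then

$$P\ge\tfrac78\Pr(E),\qquad1-P\le1-\Pr(E)+1/(2\nu).$$

The first inequality gives the second claim. For the third claim we distinguish two ranges.

If $\nu\le20\sqrt M$, then $\Pr(E)\ge q\sqrt M$, so $\nu+5\le25\sqrt M\le29P/q$.

If $\nu>20\sqrt M$, then (6) gives $\Pr(|s_1|<\nu/2)\le8/\nu+4M/\nu^2\le0.41$. There are two cases.

- If $q\nu\le2$, then $P\ge q\nu/4$, so $\nu+5\le5P/q$.
- If $q\nu>2$, then $|s_1|\ge\nu/2$ implies $E$, so $P\ge1/2$. Also $M\le1/q<\nu/2$, so $1-P\le11/\nu$. Hence $(1-P)(\nu+5)\le14\le32P/q$.

**Step 3: the number of audits.** Let $J_0$ and $J_1$ count the audits with $\nu\le1$ and with $\nu>1$, and let $J=J_0+J_1$. By (7), $\mathbb EJ_0\le2qN$.

Write $Z=\hat H-H$. No audit decreases $\ln\det V$. An audit with $\nu>1$ increases it by at least

$$\ln\big(1+\|\hat HV^{-1/2}\|_F^2\big)\ge0.4-\|Z\|_F^2.$$

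Here we used $\|\hat HV^{-1/2}\|_F^2\ge\nu/2-\|Z\|_F^2$ and $\ln(1+x)\ge0.8\min\{x,1/2\}$.

The final matrix satisfies $V\preceq I+2\sum H_i^\top H_i+2\sum Z_i^\top Z_i$. By (5) and concavity of $\ln\det$, we get $\ln\det V\le\Gamma+2\sum\|Z_i\|_F^2$. Audit data are independent of the decision to audit, so

$$0.4\,\mathbb EJ_1\le\Gamma+3\,\mathbb EJ/15.$$

Therefore $\mathbb EJ_1\le5\Gamma+\mathbb EJ_0$, and

$$\mathbb EJ\le9qN.\tag{8}$$

**Step 4: the aggregation error.** Put $R=\|H\theta-\nabla F\|^2+\|\theta\|^2$. This bounds the mean squared error of $X\theta$.

Suppose that the round makes audit $j$. Let $\theta^+$ be the new minimizer, $u=\theta^+-\theta$, and $d_j=\min Q_j-\min Q_{j-1}$. The Hessian of $Q_{j-1}$ is at least $2V$, so

$$d_j\ge u^\top Vu+\|\hat H\theta^+-y\|^2+\|\theta^+\|^2.$$

In particular $\|\theta\|^2\le2d_j$. Next,

$$H\theta-\nabla F=-Hu-Z\theta^++(\hat H\theta^+-y)+(y-\nabla F),$$

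and $\|Hu\|^2\le\nu\,u^\top Vu$. Cauchy–Schwarz then gives

$$R\le(\nu+4+\|Z\|_F^2)\,(d_j+\|y-\nabla F\|^2).$$

Divide by the first factor and apply Jensen's inequality. Conditionally on an audit, $\mathbb Ed_j\ge R/(\nu+5)-\delta^2$.

On the other hand, $\sum_jd_j=\min Q_J\le Q_J(\theta^*)$. Each audit adds at most $4\delta^2$ in expectation to $Q_J(\theta^*)$, through the bias, the noise of $\hat H$, the noise of $y$ and the penalty. Hence

$$\mathbb E\sum_k\frac{P_kR_k}{\nu_k+5}\le\delta^2(1+5\,\mathbb EJ)\le46qN\delta^2.$$

Combining this with the third claim in (7),

$$\mathbb E\sum_k\|g_k-\nabla F(w_k)\|^2\le N\delta^2+\mathbb E\sum_k(1-P_k)R_k\le1473N\delta^2.$$

Smoothness gives

$$2L\big(F(w_{k+1})-F(w_k)\big)\le-\|\nabla F(w_k)\|^2+\|g_k-\nabla F(w_k)\|^2.$$

Summing over $k$, we get $\mathbb E\|\nabla F(\hat w)\|^2\le2L\Delta/N+1473\delta^2\le0.0035\varepsilon^2$. So $\|\nabla F(\hat w)\|\le\varepsilon/2$ except with probability $0.014$.

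**Step 5: the time.** Ordinary sweeps take at most $3Nt$. By (8), audits take at most $9qN(At_{\rm sync}+15Mt)\le9ANt$ in expectation. By (7) and (8), the expected number of probes is at most $17q\sqrt MN$, and each takes at most $246\ell\sqrt M\,t$. The expected total is at most $10ANt$. So the run is abandoned with probability at most $0.1$.

The check after run $i$ has variance at most $\varepsilon^2/(320\cdot2^i)$. It errs by more than $\varepsilon/4$ with probability at most $2^{-i}/20$, and these probabilities sum to $0.1$. If no check errs, every accepted point is $\varepsilon$-stationary, and every point with gradient norm at most $\varepsilon/2$ is accepted.

Let $t_i$ be the first deadline that is at least $\max\{At_*,2\Gamma t_{\rm sync}/N\}$. It is at most twice this value, hence good. With probability at least $3/4$, ASA stops correctly by the end of that run and its check. The elapsed time is $O(Nt_i)=O(Nt_*+\Gamma t_{\rm sync})$. ∎

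### C. Proof of Theorem 2

Take $\varepsilon$ small enough that $q\le1$ and $\ln(1/\varepsilon)\ge B$.

We use the geometric median of means [19]. For independent copies of a Euclidean random vector with variance $s^2$, it estimates the mean within $\eta$ from $O((1+s^2/\eta^2)\ln(1/\gamma))$ samples, except with probability $\gamma$. So an audit needs $O((1+MJ\sigma^2/\lambda^2)\ln N)$ jobs per client. For the analysis, replace any inaccurate $\hat D$ by $D(w_k)$. This changes the run with probability at most $1/20$.

**Additions to $V$.** Each addition at least doubles $\det V$. As in Step 3 above, after $j$ additions

$$j\ln2\le\ln\det(V/\lambda^2)\le J/2+j/(8J).$$

Hence $j\le J$.

**Length of a round.** Let $c$ be exact with $\|c-p\|\le B$. Since $D(w)(c-p)=0$,

$$(c-p)^\top V(c-p)\le\lambda^2B^2\big(1+J/(16J)\big)\le2\delta^2.$$

The right side of (1) is superadditive in $b$, so $v(b(T,\Theta^A(T)))\le\varepsilon^2/A=\delta^2$. By Lemma 1, a buffer opened at $T$ closes by $\Theta^A(T)$.

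**Progress.** Call a round *novel* if $\|D(w_k)V^{-1/2}\|_F>2$. Auditing a novel round causes an addition. So the expected number of novel rounds is at most $J/q$.

In every other round, (4) gives $\mathbb E\|g_k-\nabla F(w_k)\|^2\le8\delta^2+\delta^2$. We use the inequality

$$\langle\nabla F,\ g/\|g\|\rangle\ge\|\nabla F\|-2\min\{\|g-\nabla F\|,\ G\}.$$

With smoothness, it yields

$$\frac1N\sum_k\mathbb E\|\nabla F(w_k)\|\le\frac{L\Delta}{\delta N}+\frac\delta2+6\delta+\frac{2GJ}{qN}\le9.5\delta.$$

So the output is $\varepsilon$-stationary except with probability $0.01$.

**Total time.** With probability at least $0.9$ there are at most $10GJ/\delta=\tilde O(1/\varepsilon)$ audits. Each lasts $\tilde O(\varepsilon^{-2})$. By (2), $\Theta(T)-T\ge\tau_{\min}\sigma^2\|p_{\mathcal U}\|^2/\varepsilon^2$ for every $T$. So each audit spans only polylogarithmically many applications of $\Theta$.

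Since $\Theta$ is monotone, the run ends by $T_{AN+\tilde O(1/\varepsilon)}$. The hidden constants depend only on the fixed parameters, so this is at most $T_{2AN}$ for small $\varepsilon$. The three failure probabilities sum to less than $1/4$. ∎

### D. Proofs of Theorems 3 and 4

**The hard function.** Let $x=(x_1,\dots,x_K)$ with $x_j\in\mathbb R^n$. Draw $e_1,\dots,e_K$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Put

$$\rho_j=\sqrt{1+\|x_j\|^2},\qquad u_j=x_j/\rho_j,\qquad z_j=\langle e_j,u_j\rangle,\qquad z_0=1.$$

Fix a non-decreasing $C^2$ function $\psi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$f=\sum_{j=1}^Kf_j,\qquad f_j=\rho_j/2-\psi(z_{j-1})(1+z_j).$$

The gradients and Hessians of $\rho_j$ and $z_j$ are bounded by absolute constants, and each block occurs in at most two links $f_j$. So $f$ is $L_0$-smooth for an absolute $L_0$. Also $f(0)-\inf f\le2K$.

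**Lemma 2.** If $z_K<1/2$, then $\|\nabla f(x)\|\ge1/8$.

*Proof.* Take the first $j$ with $z_j<1/2$, and drop the index. The gradient in block $j$ is $-\kappa e+(\kappa z+1/2)u$, where

$$\kappa=\big[1+\psi'(z_j)(1+z_{j+1})\big]/\rho\ge1/\rho,$$

and the $\psi'$ term is absent if $j=K$. The component along $e$ is $z/2-\kappa(1-z^2)$. This is at most $-1/8$ if $z\le-1/4$, and also if $z>-1/4$ and $\kappa\ge1/2$.

In the remaining case, $z>-1/4$ and $\kappa<1/2$, so $\rho>2$. The component orthogonal to $e$ has norm $(\kappa z+1/2)\sqrt{1-\rho^{-2}-z^2}\ge3/(8\sqrt2)$. ∎

**The clients.** Define the auxiliary functions

$$h_0=\sum_j\big(\rho_j/2-\psi(z_{j-1})\big),\qquad h_{jl}=-\psi(z_{j-1})\,u_{j,l},$$

so that $f=h_0+\sum_{j,l}e_{j,l}h_{jl}$. Client $m$ holds

$$F_m(w)=\frac{81\varepsilon^2L_0}{L}\Big(\sum_ja_{mj}f_j+\Phi_m\Big)(x),\qquad x=\frac{Lw}{9\varepsilon L_0}.$$

Here $\Phi_m$ is a linear combination of the auxiliary functions. All coefficients are independent of the $e_j$, and we require $\sum_mp_ma_{mj}=1$ and $\sum_mp_m\Phi_m=0$.

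Then $\nabla F=9\varepsilon\nabla f$, and Assumption 1 holds if $K\le N_0/(162L_0)$. By Lemma 2, no point with $z_K<1/2$ is $\varepsilon$-stationary.

Let $j=j(x)$ be the largest $j\le K$ with $z_{j-1}>1/4$, and let $S_j=-\psi(z_{j-1})z_j$. A job returns

$$\nabla F_m(w)+9\varepsilon\,a_{mj}(\xi/\phi_{mj}-1)\nabla S_j(x),\qquad\phi_{mj}=\min\{1,\ C_1a_{mj}^2\varepsilon^2/\sigma^2\}.$$

The coin $\xi$ equals $1$ if the job's own uniform random variable is below $\phi_{mj}$, and equals $0$ otherwise. The correction is omitted if $a_{mj}=0$. Since $\|\nabla S_j\|$ is bounded, Assumption 2 holds for a suitable absolute $C_1$.

**An idealized process.** Maintain a *level* $i$, initially $0$. A job started at level $i$ is answered as above, except that $\psi(z_j)$ is replaced by $0$ for all $j>i$, and $j(x)$ is taken to be the largest $j\le\min\{i+1,K\}$ with $z_{j-1}>1/4$.

Its answer depends only on the query, the coin and $e_1,\dots,e_i$, unless $j(x)=i+1$ and $\xi=1$. In that case it also depends on $e_{i+1}$, and on completion the job raises the level to at least $i+1$.

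**Lemma 3.** Suppose that fewer than $Q$ jobs can start by time $T$, and that $n\ge32\ln(10QK)$. Then the probability of returning an $\varepsilon$-stationary point by $T$ is at most $1/10$ plus the probability that the idealized level reaches $K$ by $T$.

*Proof.* Treat the output as one more query. In the idealized process, the event that a given query is made at level $i$, and the query itself, are determined by the algorithm's randomness, the uniform variables and $e_1,\dots,e_i$.

For $j>i$, Hoeffding's inequality therefore gives $z_j>1/4$ with conditional probability at most $\exp(-n/32)$. By a union bound, this happens for no query and no such $j$, except with probability $1/10$. The real and idealized processes then coincide, and an output made below level $K$ has $z_K\le1/4$. ∎

**Lemma 4.** Let the times be fixed and $a_{mj}=a_m$. Suppose that $\sum_mb_m(t)a_m^2\le2\sigma^2/\varepsilon^2$, and put $t'=t/\lceil40C_1\rceil$. Then the idealized level reaches $K$ by time $Kt'/2$ with probability at most $1/10$.

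*Proof.* Level $i$ can be left only through a job started after that level was reached. So it is left within time $t'$ with probability at most $\sum_mb_m(t')\phi_{m,i+1}\le1/20$. The expected number of such short levels is at most $K/20$. Reaching level $K$ by time $Kt'/2$ requires at least $K/2$ of them, and Markov's inequality applies. ∎

In each application below, the success probability averaged over the $e_j$ is at most $1/5$. Hence the same bound holds for some fixed choice of the $e_j$.

**Proof of Theorem 3.** Take $\Phi_m=0$, and choose each vector $(a_{mj})_m$ by Lemma 1. The instance then has structure $\mathcal U$. Its local gradients have norm $O(B\varepsilon\sqrt K)=O(B\sqrt{L\Delta})$. Choose $n$ as required by Lemma 3.

(i) Let $t=t_{\mathcal U}/2$ and $K=\lfloor N_0/(162L_0)\rfloor$. Since $v(b(t))>\varepsilon^2$, Lemma 1 gives $a$ with $\sum_mb_m(t)a_m^2<\sigma^2/\varepsilon^2$. Apply Lemmas 3 and 4.

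(ii) For $0\le k<W$, let $b^{(k)}$ count the jobs that start at or after $T_k$ and end strictly before $T_{k+1}$. Then $v(b^{(k)})>\varepsilon^2$. Let $a^{(k)}$ be the corresponding minimizer in (1).

Choose $n'=O(\ln N_0)$ with $C_1^{n'}/n'!\le1/(10N_0)$. Take $K=n'W$, which is admissible for large $C$. Give the links $kn'+1,\dots,(k+1)n'$ the coefficients $a^{(k)}$.

Among the jobs counted by $b^{(k)}$, call a job *lucky* if its uniform variable is below its client's coin probability for these links. The jobs are lucky independently, and the expected number of lucky jobs is at most $C_1$. So, except with probability $1/10$, every window has fewer than $n'$ lucky jobs.

On this event, we show by induction that the level is below $(k+1)n'$ at all times before $T_{k+1}$. Jobs started before $T_k$ cannot raise it above $kn'$. Each of the next $n'$ raises before $T_{k+1}$ needs a different lucky job of window $k$, and there are too few. So level $K$ is not reached before $T_W$, and Lemma 3 applies. ∎

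**Proof of Theorem 4.** Put $Q=3Mr\,t_{\rm sync}/\tau_1$ and $n=\lceil32\ln(10Qr)\rceil=O(\Lambda)$. Let

$$K=\big\lfloor\min\{(r-1)/n,\ N_0/(162L_0)\}\big\rfloor\ge1.$$

Let $t=t_{\rm sync}/2$, $b=b(t)$ and $\mathcal S=\{m:m>M/2\}$. We choose $a$ supported on $\mathcal S$ with $\sum_ma_m=M$, and set $a_{mj}=a_m$.

- If $b_M=0$, put $a_M=M$.
- Otherwise put $a_m=M/(b_m\Sigma)$ on $\mathcal S$, where $\Sigma=\sum_{m\in\mathcal S}1/b_m$. Since $\mathrm{var}(p,b)>\varepsilon^2$ and $b_m$ is non-increasing in $m$, we have $\Sigma>M^2\varepsilon^2/(2\sigma^2)$.

In both cases $\sum_mb_ma_m^2\le2\sigma^2/\varepsilon^2$.

Let $\beta=\sigma\sqrt{K+1}/\varepsilon$. For each of the first $Kn+1\le r$ clients, let $\Phi_m$ be $\beta$ times a different auxiliary function. For $m\in\mathcal S$, let $\Phi_m$ be $-\beta/|\mathcal S|$ times the sum of all auxiliary functions. All other $\Phi_m$ vanish.

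Every local loss is a combination of the $Kn+1$ auxiliary functions, so the rank is at most $r$. The local gradients have norm $O(\sigma K+M\varepsilon\sqrt K)\le G$.

The weights $(1,(e_{j,l}))/\beta$ on the first $Kn+1$ clients reproduce $\nabla F$ exactly and have squared norm $\varepsilon^2/\sigma^2$. Hence $t_*\le\tau_r$. Finally, fewer than $Q$ jobs start by time $Kt'/2\le r\,t_{\rm sync}$, so Lemmas 3 and 4 give the claim. ∎

### E. Proof of Corollary 2

Put $b_m=\lfloor t_{\rm iid}/\max\{\tau_m,\tau_{n_0}\}\rfloor$ and $S=\sum_mb_m\ge\sigma^2/\varepsilon^2$. The first $n_0$ counts are equal and maximal, so $\sum_mb_m^2\le S^2/n_0$. Define

$$\zeta_m=\Big(1,\ \sqrt{Y(Y\alpha+1)}\,(\pi_m-\mathbf 1/Y)\Big)\in\mathbb R\oplus\mathbf 1^\perp.$$

Then $\mathcal U=\{(\langle\zeta_m,\vartheta\rangle)_m\}$, where $\vartheta$ ranges over $\mathbb R\oplus\mathbf 1^\perp$. The Dirichlet moment formulas give $\mathbb E\zeta\zeta^\top=I$, $\mathbb E\|\zeta\|^2=Y$, and

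$$\mathrm{Var}\,\|\zeta\|^2=Y^2\,\frac{2(Y-1)\alpha(\alpha+1)}{(Y\alpha+2)(Y\alpha+3)}\le Y^2.$$

By permutation symmetry, $\mathbb E\|\zeta\|^2\zeta\zeta^\top$ is block diagonal and is scalar on $\mathbf 1^\perp$. So its norm is at most $\max\{Y,\ 2Y^2/(Y-1)\}\le4Y$.

For independent positive semidefinite $Y\times Y$ matrices $X_m$,

$$\Pr\Big(\lambda_{\min}\Big(\sum_m(X_m-\mathbb EX_m)\Big)\le-s\Big)\le Y\exp\Big(-\frac{s^2}{2\|\sum_m\mathbb EX_m^2\|}\Big).$$

This follows from the master tail bound [20, Theorem 3.6] and the inequality $\exp(-\gamma X)\preceq I-\gamma X+\gamma^2X^2/2$ for $\gamma>0$. Take $X_m=b_m\zeta_m\zeta_m^\top$ and $s=S/2$. Then $\sum_mX_m\succeq(S/2)I$, except with probability $Y\exp(-n_0/(32Y))\le0.05$.

The mean $\bar\zeta$ of the $\zeta_m$ satisfies $\|\bar\zeta\|^2\ge1$ and $\mathbb E\|\bar\zeta\|^2-1=(Y-1)/M\le0.01$. So $\|\bar\zeta\|^2\le2$ except with probability $0.01$.

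On both events, any $a\in\mathcal U$ with $\langle p,a\rangle=\langle\bar\zeta,\vartheta\rangle=1$ has $\|\vartheta\|^2\ge1/2$, and hence $\sum_mb_ma_m^2\ge S/4$. Lemma 1 gives $v(b)\le4\varepsilon^2$. Since $b(4t_{\rm iid})\ge4b$, we conclude that $t_{\mathcal U}\le4t_{\rm iid}$. ∎
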